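# How often must a fleet of reconfigurable robots reconfigure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fleet of elementary robots that assemble into vehicles of at most $P$ elements in order to meet known demands by the end of a time horizon. Earlier work compares a fleet that is never rebuilt with one that may be rebuilt after every trip. We allow the fleet to be rebuilt at most $r$ times. When the capacity of a vehicle is nondecreasing in its size, we show that this restriction costs only $O(P\log^2 r/r)$ additional robots for $r\ge2$, whatever the horizon, the demands and the number of load types. The bound is optimal up to the factor $\log^2 r$ when $r+1\le P/12$. Without monotonicity, the worst-case loss in this range is of order $P^2/r$. The proof rests on a packing theorem: on identical machines, $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ patterns of slots suffice to approach the optimal makespan within $\varepsilon$ times the largest job. Finally, for every fixed $\varepsilon>0$, we size the fleet within $\varepsilon P$ robots of the optimum, in time polynomial in $P$, the horizon and the input length.

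**Keywords:** Fleet sizing; Reconfigurability; Robots; Makespan scheduling; Additive approximation.

## 1. Introduction

Some warehouse robots are made of identical elements, called bots, that join to form larger vehicles, called poly-robots. Chaikovskaia, Gayon and Quilliot, in *Optimization of a fleet of reconfigurable robots*, ask how many bots this ability saves. They compare two extreme policies: the poly-robots are either assembled once and for all, or rebuilt freely between any two trips.

They also explain that reconfiguration is manual work and is expected to be rare. Their model does not enforce this, and they leave reconfiguration costs for future research. This raises a basic question. How much of the saving survives if the fleet can be rebuilt only a few times?

We answer this question in the worst case, up to a squared logarithm. Suppose that a poly-robot has at most $P$ bots and that adding a bot never reduces its capacity. Then about $1/\varepsilon$ reconfigurations suffice to come within $\varepsilon P$ bots of the smallest possible fleet, and this many may be needed when $P\ge1/\varepsilon$. The error is a fraction of a single vehicle, even if the fleet has millions of vehicles and the horizon has millions of periods.

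## 2. Literature review

We first discuss fleet sizing, then schedules that use few patterns, and then state our contributions.

*Sizing reconfigurable fleets*

With $K$ load types, Chaikovskaia et al. show that unlimited reconfiguration saves at most $PK$ bots. They observe that the problem with reconfiguration contains makespan minimization on identical machines. Bergé et al. (2024) give a $4/3$-approximation for it and announce a scheme with relative error $\varepsilon$ as work in progress. Neither paper studies a budget of reconfigurations between the two extremes.

*Schedules with few patterns*

Eisenbrand and Shmonin (2006) bound the number of generators needed to represent a point of an integer cone. Combined with rounding, their bound gives schedules with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ machine patterns and *relative* error $\varepsilon$ (Jansen, 2010; Jansen et al., 2016). For a fleet of $N\ge P/\varepsilon$ bots with monotone capacities, an error $\varepsilon N$ is at least the whole benefit of reconfiguration.

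The relevant error is therefore *additive*: $\varepsilon$ times the largest job. Buchem et al. (2021) study this notion and point out that the usual rounding fails for it, because errors accumulate over the many jobs of a machine. Their relaxation admits solutions with at most $2^{1/\varepsilon}$ distinct vectors of job counts. The efficient additive scheme of Jansen et al. (2026) also works with $2^{O(1/\varepsilon)}$ such vectors.

*Contributions*

Sections 3 and 4 define the problem with a reconfiguration budget. Section 5 gives nearly matching bounds for monotone capacities. It also shows that an additive error requires only a nearly linear number of patterns in $1/\varepsilon$, where the bounds above are exponential. Section 6 treats general capacities and reconfiguration costs. Section 7 gives an additive approximation scheme. The proofs of the theorems are in the appendices.

## 3. Assumptions and notations

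We use the model of Chaikovskaia et al. The horizon has $T$ periods, and $d_k$ loads of type $k$ must be moved by its end. A poly-robot of size $p$, or $p$-bot, can make one *trip* per period, carrying at most $c_{pk}$ loads of a single type $k$. Demands and capacities are nonnegative integers, and each type has a positive capacity for some size. Capacities are *monotone* if $c_{1k}\le\dots\le c_{Pk}$ for all $k$.

The *composition* of the fleet in a period is its number of poly-robots of each size, including idle ones. A *reconfiguration* is a change of composition between two consecutive periods. Thus $r$ reconfigurations cut the horizon into $r+1$ *phases*.

| Notation | Meaning |
|---|---|
| $P,K,T$ | Largest size, number of load types, number of periods |
| $x_p^t$ | Number of $p$-bots in period $t$ |
| $x_{pk}^t$ | Number of these that carry type $k$ |
| $N(r)$ | Fewest bots needed with at most $r$ reconfigurations |
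| $N_W=N(0)$ | Fewest bots needed without reconfiguration |
| $N_R=N(T-1)$ | Fewest bots needed with unlimited reconfiguration |

Logarithms are in base 2, and all constants in $O(\cdot)$ are absolute.

*Example.* Take the first example of Chaikovskaia et al.: $P=K=4$, $T=5$, $d=(7,1,1,1)$, and *unit capacities*, meaning $c_{pk}=1$ if $p\ge k$ and $0$ otherwise. Here $N_W=6$ and $N_R=4$. One reconfiguration already gives the full saving. A 4-bot moves the two largest loads in two periods. It then splits into a 2-bot and two 1-bots, which move the other eight loads in three periods.

*Discussion of assumptions.* The budget counts interruptions of the operation. Each interruption takes no time and may involve any number of bots. Demands have no time windows, so periods can be reordered. The constant in our main bound is very large: the result describes how the trade-off scales and is not a numerical guarantee for small $P$.

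## 4. Mathematical formulations

### 4.1. With a reconfiguration budget

The value $N(r)$ is the least $N$ for which there is a *plan*, that is, nonnegative integers $x_p^t,x_{pk}^t$ such that

$$\sum_{t,p}c_{pk}x_{pk}^t\ge d_k\quad\forall k,\qquad \sum_kx_{pk}^t\le x_p^t\quad\forall p,t,\qquad \sum_pp\,x_p^t\le N\quad\forall t,\tag{1}$$

$$\#\{t<T:(x_p^t)_p\ne(x_p^{t+1})_p\}\le r.\tag{2}$$

Constraints (1) express demand, availability of poly-robots and fleet size. Constraint (2) is the budget.

### 4.2. As a packing problem

View periods as bins, and a trip by a $p$-bot as an item of size $p$. From now on, the *load* of a bin is the total size that it contains.

A *pattern* is a multiset of positive numbers called *slots*, and its load is their sum. A *layout* gives a pattern to every bin and places every item in its own slot, of size at least that of the item. Slots may stay empty, but two items never share one. The *waste* of a layout is the total size of the slots minus that of the items.

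## 5. Minimum number of bots for monotone capacities

**Theorem 1 (Monotone capacities).** *There is an absolute constant $C$ such that every instance with monotone capacities satisfies, for all $r\ge0$,*

$$0\le N(r)-N_R\le C\,P\,\frac{\log^2(2r+2)}{r+1}.\tag{3}$$

*Conversely, for every $P$ there is an instance with unit capacities such that, for all $r\ge0$,*

$$N(r)-N_R\ge\frac{P}{12(r+1)}-\frac12.\tag{4}$$

Appendix A proves (4) and derives (3) from the following result, in which item sizes are arbitrary real numbers.

**Theorem 2 (Few patterns).** *There is an absolute constant $C$ with the following property. Suppose that finitely many items with sizes in $(0,P]$ can be packed into $T$ bins with loads at most $N$. For every integer $g\ge1$, they have a layout in $T$ bins with at most $g$ distinct patterns and loads at most*

$$N+C\,P\,\frac{\log^2(2g)}{g}.$$

*Every slot can be taken to have the size of some item.*

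The proof, in Appendix B, splits the bins into two sets. The first set is either small or has diverse item sizes. In the latter case, differences between items can adjust a load to almost any nearby value, so we discard the given packing and build a few balanced patterns from scratch. In the second set, the sizes can be rounded cheaply into a few very short intervals, and an integer cone argument applies. An extremal choice of the first set ensures that the rounding is cheap in every remaining bin.

## 6. Limited versus unlimited reconfiguration

### 6.1. General capacities

Monotonicity cannot be dropped from Theorem 1.

**Theorem 3 (General capacities).** *Every instance satisfies*

$$N(r)-N_R\le\frac{P(P+1)}{r+1}+P\qquad(r\ge0),\tag{5}$$

*and $N(r)=N_R$ for some $r=O(P\log 2P)$. For every $P$ there is an instance such that*

$$N(r)-N_R\ge\frac{P(P+1)}{2(r+1)}-P\qquad(r\ge0).\tag{6}$$

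The proof, in Appendix C, uses standard tools. The worst-case loss is thus of order $P^2/(r+1)$ when $r+1\le P/4$. By (4), reaching $N_R$ exactly can require $P/6-1$ reconfigurations, even with unit capacities.

### 6.2. Reconfiguration costs

Suppose that a bot costs 1 and a reconfiguration costs $\gamma$, with $0<\gamma\le P$. For monotone capacities, taking $r=\lfloor\sqrt{P/\gamma}\,\log(2P/\gamma)\rfloor$ in (3) gives

$$\min_r\,\bigl(N(r)+\gamma r\bigr)\le N_R+O\bigl(\sqrt{\gamma P}\,\log(2P/\gamma)\bigr).$$

For the instance in (4), the inequality of arithmetic and geometric means bounds this minimum from below by $N_R+\sqrt{\gamma P/3}-\gamma-\tfrac12$. Up to the logarithm, the worst-case overhead therefore follows a square-root law when $1/P\ll\gamma\ll P$.

## 7. Computing the fleet

**Theorem 4 (Approximation scheme).** *Fix $\varepsilon\in(0,1]$. A plan with at most $N_R+\varepsilon P$ bots can be computed in time polynomial in $P$, $K$, $T$ and the binary length of the demands and capacities. If capacities are monotone, the plan has $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ reconfigurations.*

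The proof is in Appendix D. The degree of the polynomial depends on $\varepsilon$, and the input convention is that of Bergé et al. (2024). The largest size used by an optimal plan is at most $N_R$. Trying each possible value of that size in place of $P$ therefore also gives a $(1+\varepsilon)$-approximation.

## 8. Conclusion

With monotone capacities and demands over the whole horizon, the number of reconfigurations needed to come within a given fraction of the largest vehicle is bounded independently of the instance. The worst-case loss decays like $P/r$, up to logarithms, as long as $r$ is at most a small fraction of $P$.

We have not determined whether the factor $\log^2$ in (3) can be removed, or whether $O(P)$ reconfigurations always suffice to reach $N_R$. Practical constants, and costs that depend on the number of bots moved, are further open questions.

## Appendix A. Proof of Theorem 1

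*Upper bound.* Apply Theorem 2, with $g=r+1$, to the trips of a plan with $N_R$ bots. Order the periods so that equal patterns are consecutive. Each slot of size $p$ becomes a $p$-bot, which by monotonicity can make the trip placed in that slot. This proves (3).

*Lower bound.* Take unit capacities, $K=T=P$ and $d_k=2$ for all $k$. At least $P(P+1)$ bot-periods are needed. Carrying types $t$ and $P+1-t$ in period $t$ then shows that $N_R=P+1$.

Let $g=r+1$. Inequality (4) is clear if $P\le6g$ or $N(r)>2P$, so assume neither holds. Each phase of an optimal plan has at most three poly-robots larger than $P/2$. Hence at most $3g$ such sizes occur, and $P$ is one of them.

These sizes cut the $n=\lceil P/2\rceil$ types above $P/2$ into at most $3g$ intervals, each ending at a size that occurs. An interval of $\ell$ types wastes at least $2(0+1+\dots+(\ell-1))=\ell(\ell-1)$ bot-periods. By the Cauchy–Schwarz inequality,

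$$P\,(N(r)-N_R)\ge n\Bigl(\frac n{3g}-1\Bigr)\ge\frac P2\Bigl(\frac P{6g}-1\Bigr).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

### Appendix B.1. Preliminaries

Scale the sizes so that $P=1$. Let $\varepsilon=2^{-\lambda}$, where $\lambda$ is an integer at least some large absolute constant $\lambda_0\ge2000$. We construct a layout with $O(\lambda^2/\varepsilon)$ patterns and loads at most $N+O(\varepsilon)$.

We use two known tools. The first is linear grouping (Fernandez de la Vega and Lueker, 1981). To form *blocks of $w$*, sort the items by decreasing size and cut the list into groups of $w$, the last possibly incomplete. The first item of a block is its *leader*.

**Lemma 1.** *If the sizes lie in $[\alpha,\beta]$, with $\alpha\ge0$, and have sum $s$, the leaders have sum at most $s/w+\beta$. If all blocks are complete, their sum is at most $s/w+\beta-\alpha$. An interval that contains $b$ leaders contains at most $w(b+1)$ items.*

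*Proof.* Every item is at least as large as the next leader, and the items of the last block are at least $\alpha$. Summing gives the first two claims. Any $w$ consecutive items include a leader, which gives the third. ∎

The first two claims also hold when items may be cut into fractions, with blocks of mass $w$.

**Lemma 2 (Eisenbrand and Shmonin, 2006).** *A list of $T$ vectors in $\{0,\dots,\Delta\}^n$, with $\Delta\ge1$, can be replaced by a list of $T$ vectors with the same sum, all taken from the original list, of which at most $2(n+1)\log(4(n+1)\Delta)$ are distinct.*

This is their support bound, applied after appending a coordinate equal to 1.

Put $L=22\lambda$, $H=L/\varepsilon$ and $j_0=\lceil\log(\lambda/\varepsilon)\rceil$. For $j_0\le j\le L$, a *cell of level $j$* is an interval $((i-1)2^{-j},i2^{-j}]\subseteq(0,1]$. Every cell $I$ has length $|I|\le\varepsilon/\lambda$. There are at most $H$ cells of level $j_0$, and cells of level $L$ have length $\varepsilon^{22}$.

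For a set $F$ of bins of the given packing, let $n_F(I)$ be the number of their items with size in $I$. We measure the diversity of $F$ by

$$\Phi_h(F)=\sum_I\min\bigl(h,\ |I|\,n_F(I)\bigr),\qquad \Phi(F)=\Phi_{\varepsilon|F|/H}(F),$$

where the sum runs over the cells of all levels. Note that $\Phi_h(F)$ is nondecreasing in both $h$ and $F$.

### Appendix B.2. Growth of subset sums

Let $W=[-2,2]$, and write $|S|$ for the Lebesgue measure of a set $S$ of reals. For a finite set $E\ni0$, put $S(E)=(E+[-\varepsilon,\varepsilon])\cap W$. The next lemma adapts the translation argument of Erdős and Heilbronn (1964) and Olson (1968) to a real interval.

**Lemma 3.** *Let $M=12000/\varepsilon$ and $0<\delta\le\varepsilon/2000$. Let $X\subset(0,1]$ consist of $M$ points at mutual distance at least $\delta$. If $\sigma=|S(E)|\le3$, then some $d\in X-X$ satisfies*

$$|S(E\cup(E+d))|\ge\sigma+\min(\sigma/4000,\ \delta/\varepsilon).$$

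*Proof.* Write $S=S(E)$. Let $\varphi(y)$ be the measure of the set of $x$ such that $x$ and $x+y$ both lie in $W$ and exactly one lies in $S$. Equivalently,

$$\varphi(y)=|((S+y)\cap W)\setminus S|+|((S-y)\cap W)\setminus S|.$$

Let $\tau=\max_{d\in X-X}\varphi(d)$. Since $X-X$ is symmetric, one of its elements increases the measure by at least $\tau/2$. We bound $\tau$ from below.

*Step 1: subadditivity.* Numbers in $[-1,1]$ with sum $y$ can be ordered so that their partial sums stay in any prescribed closed interval of length at least 2 containing $0$ and $y$. Indeed, step towards its midpoint while both signs remain. After that, the partial sums move monotonically to $y$.

It follows that

$$\varphi(e_1+\dots+e_q)\le2\sum_i\varphi(e_i)\qquad\text{if all }|e_i|\le1.\tag{B.1}$$

To see this, assume by symmetry that $y=\sum e_i\ge0$. Choose one ordering for $[0,\max(y,2)]$ and one for $[\min(0,y-2),y]$. If $x,x+y\in W$, the first walk from $x$ stays in $W$ when $x\le0$, and the second does when $x>0$. If exactly one endpoint is in $S$, some step of that walk enters or leaves $S$. A union bound over the steps of both walks gives (B.1).

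Every component of $S$ that avoids the ends of $W$ has length at least $2\varepsilon$, and $\sigma\ge2\varepsilon$. So $S$ has at most $\sigma/\varepsilon+2\le2\sigma/\varepsilon$ boundary points relative to $W$. Hence $\varphi(e)\le\delta\sigma/\varepsilon$ for $|e|\le\delta/2$. Define

$$D=\bigl((X-X)+[-\delta/2,\delta/2]\bigr)\cap[-1,1],\qquad\beta=M\delta/2=6000\,\delta/\varepsilon.$$

The set $D$ is symmetric and contains a neighbourhood of $0$. Also $|D|\ge\beta$, since $D$ contains the disjoint intervals $[d-\delta/2,d]$ for $d\in X-\min X$. By (B.1), a sum $y$ of $q$ elements of $D$ satisfies

$$\varphi(y)\le2q(\tau+\delta\sigma/\varepsilon).\tag{B.2}$$

*Step 2: good translations.* Call $y$ *good* if $\varphi(y)\ge\sigma/4$. We claim that there is a closed interval $J\ni0$, of length at least 2 and containing a good point, such that the points of $J+[-1,1]$ that are not good have measure at most $40\sigma$.

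If $\sigma\ge1/4$, take $J=[-4,4]$. Then $\int_J\varphi=2\sigma(4-\sigma)\ge2\sigma$, so $J$ contains a good point. Moreover $J+[-1,1]$ has length $10\le40\sigma$.

If $\sigma<1/4$, take $J=[-1,1]$. For $|y|\le2$, the sets $W-y$ and $W+y$ cover $W$, so $\varphi(y)\ge\sigma-2|S\cap(S-y)|$. Since $\int|S\cap(S-y)|\,dy=\sigma^2$, the points of $[-2,2]$ that are not good have measure at most $8\sigma/3<2$. This proves the claim.

*Step 3: a short good sum.* Write a good point of $J$ as a sum of as few elements of $D$ as possible. Order them so that the partial sums $y_0=0,y_1,\dots$ stay in $J$. The sets $y_{3i}+D$ are pairwise disjoint, since otherwise three or more terms could be replaced by two.

Let $k=\lfloor40\sigma/\beta\rfloor$. If the sum has more than $3k$ terms, the sets $y_0+D,y_3+D,\dots,y_{3k}+D$ lie in $J+[-1,1]$ and have total measure greater than $40\sigma$. One of them then contains a good point. In either case, some good point is a sum of at most $1+120\sigma/\beta$ elements of $D$.

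Put $\mu=\min(\sigma,\beta)$. By (B.2),

$$\tau+\frac{\delta\sigma}\varepsilon\ge\frac1{8/\sigma+960/\beta}\ge\frac\mu{968}.$$

We have both $\delta\sigma/\varepsilon\le\sigma/2000$ and $\delta\sigma/\varepsilon\le3\delta/\varepsilon=\beta/2000$. Therefore $\tau/2\ge\mu/4000\ge\min(\sigma/4000,\delta/\varepsilon)$. ∎

### Appendix B.3. Bins with diverse sizes

We now reserve small sets of items that can correct a load afterwards, in the spirit of the absorbing method (Rödl et al., 2006).

**Lemma 4.** *There is an absolute positive integer $\kappa$ with the following property. If $|F|\ge H$ and $\Phi(F)\ge\kappa\varepsilon|F|$, the items of $F$ have a layout in $|F|$ bins with at most $2H$ patterns and loads at most $N+5\varepsilon$.*

*Proof.* Put $h=\varepsilon|F|/H$, $w=\lfloor|F|/H\rfloor$ and $Q=\lfloor|F|/w\rfloor$. Then $H\le Q<2H$ and $wQ\ge|F|/2$.

*Step 1: blocks.* For $F'\subseteq F$ and $n_F(I)>0$,

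$$\min(h,|I|n_{F'}(I))\ge\frac{n_{F'}(I)}{n_F(I)}\min(h,|I|n_F(I)).$$

Averaging over all subsets of $wQ$ bins, we find such a subset $F'$ with $\Phi_h(F')\ge\Phi(F)/2$.

There remain $w'<w$ bins. If $w'>0$, form blocks of $w'$ from their items. By Lemma 1, the leaders give these bins a common pattern of load at most $N+1$. Delete slots from this pattern until its load is at most $N$. The displaced items have total size at most $2w$.

Form blocks of $w$ from the items of $F'$ together with the displaced items. Their leaders have total size $V\le QN+3$. It suffices to divide these leaders into $Q$ patterns of load at most $V/Q+4\varepsilon$, and to use each pattern in $w$ bins.

*Step 2: kits.* A *kit* is a list of disjoint ordered pairs $(x,x')$ of leaders. Let $E$ be the set of subset sums of the differences $x'-x$. The kit is *complete* if $|S(E)|>3$.

We try to build $4Q$ disjoint complete kits, one after another. At each step, take the smallest level $j$ at which the unused leaders meet at least $2M$ cells. Choosing a leader from every second such cell gives $M$ points at mutual distance at least $\delta=2^{-j}$. Add to the current kit the pair supplied by Lemma 3. If no such level exists, the procedure fails.

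Let $\delta_1\ge\delta_2\ge\cdots$ be the values of $\delta$ over all steps. Within one kit, the measure starts at $2\varepsilon$, so only $O(\lambda)$ steps multiply it by at least $1+1/4000$. Each of them has $\delta\le\varepsilon/\lambda$. Every other step adds at least $\delta/\varepsilon$ to the measure, so these steps have total $\delta$ at most $4\varepsilon$. Thus

$$\sum_s\delta_s\le C_1\varepsilon Q$$

for an absolute constant $C_1$.

Suppose that the procedure fails. Let $b_j$ be the number of steps with $\delta_s\ge2^{-j}$. After the first $b_j$ steps, the unused leaders meet fewer than $2M$ cells of level $j$. These cells contribute at most $2Mh$ to $\Phi_h(F')$. The other cells of level $j$ contain at most $2b_j$ leaders in total. By Lemma 1, they contribute at most $w(1+2b_j2^{-j})$. As $\sum_jb_j2^{-j}\le2\sum_s\delta_s$, we get

$$\Phi_h(F')\le2LMh+Lw+4C_1\varepsilon wQ\le(24001+4C_1)\,\varepsilon|F|.$$

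This is impossible if $\kappa>2(24001+4C_1)$. With this choice of $\kappa$, the procedure succeeds.

*Step 3: patterns.* Pair the kits into $2Q$ *adjusters*. Let $S,S'$ be the sets $S(E)$ of the two kits of an adjuster, and let $|z|\le1$. The sets $S$ and $z-S'$ have measure greater than 3 and lie in an interval of length at most 5, so they meet. Hence, starting from the first members of all its pairs, we can replace some by their partners so that the sum changes by an amount within $2\varepsilon$ of $z$.

At least $Q$ adjusters have total size at most $V/Q$. Reserve $Q-1$ of them and call all other leaders *free*. We build patterns $i=1,\dots,Q-1$ so that the first $i$ have total load within $2\varepsilon$ of $iV/Q$.

Let the target $\theta$ be $iV/Q$ minus the total load of the first $i-1$ patterns, so that $|\theta-V/Q|\le2\varepsilon$. There are $Q-i$ adjusters still reserved. The unplaced free leaders therefore have total size at least

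$$(Q-i+1)V/Q-2\varepsilon-(Q-i)V/Q\ge\theta-1.$$

Start pattern $i$ with the first members of the pairs of one reserved adjuster. Their sum is at most $V/Q\le\theta+1$. Add free leaders while the load is below $\theta-1$. The load is now within 1 of $\theta$, and the adjuster brings it within $2\varepsilon$. The unused members of the adjuster become free.

The last pattern takes all remaining leaders. Every load is at most $V/Q+4\varepsilon\le N+5\varepsilon$, and we have used at most $Q+1\le2H$ patterns. ∎

### Appendix B.4. Bins with few sizes

A bin may contain arbitrarily many items, so even very short cells cannot simply be rounded up. We use fractional items with integral counts per cell, as in the relaxation of Buchem et al. (2021), and finish with a matching argument in the style of Shmoys and Tardos (1993).

**Lemma 5.** *Suppose that items are packed into $T$ bins with loads at most $N$, and that their sizes lie in $m\le\varepsilon^{-2}$ cells of level $L$. Then they have a layout in $T$ bins with $O((m+1/\varepsilon)\lambda)$ patterns and loads at most $N+8\varepsilon$.*

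*Proof. Step 1: small items.* It suffices to lay out the items larger than $\varepsilon$ with the stated number of patterns, loads at most $N+6\varepsilon$ and waste at most $2\varepsilon T$.

Given such a layout, treat its patterns in turn. If the current pattern is used in $w$ bins, take the $w$ largest unplaced small items, or all that remain, and add to the pattern a slot of the largest of their sizes. Repeat until its load exceeds $N+6\varepsilon$ or no item remains. By Lemma 1, this adds waste at most $w\varepsilon$. The total size of all slots thus stays at most $T(N+3\varepsilon)$. The loads cannot all exceed $N+6\varepsilon$, so every item is placed.

Assume now that all items exceed $\varepsilon$. Move items from a fullest bin to an emptiest bin until loads differ by at most 1, and lower $N$ to the largest load.

If $N\le\varepsilon^{-20}$, each bin has at most $\varepsilon^{-21}$ items. Rounding them up to the ends of their cells adds at most $\varepsilon$ per bin. Lemma 2, applied to the vectors of counts per cell, finishes this case. Assume from now on that $N>\varepsilon^{-20}$.

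*Step 2: a common unit.* Let the occupied cells be $I_1,\dots,I_m$, with right endpoints $a_i\in(\varepsilon,1]$. Let $I_1$ hold the largest total size, and put $a=a_1$. Dirichlet's approximation theorem gives integers

$$1\le q_i\le\varepsilon^{-3},\qquad1\le b_i\le\varepsilon^{-4},\qquad|q_ia_i-b_ia|\le a\varepsilon^3,\tag{B.3}$$

where we take $q_1=b_1=1$. Give each item of $I_i$ the *weight* $b_i/q_i$. Its size differs from $ab_i/q_i$ by at most $2\varepsilon^3$, so its size per unit of weight lies in $[a/2,2a]$.

In each bin and each cell $I_i$, set aside fewer than $q_i$ items so that the number left is a multiple of $q_i$. The items set aside form the *remainder* of the bin. There are at most $\varepsilon^{-5}$ of them, and none is in $I_1$. Round them up to the $a_i$, which adds at most $\varepsilon$ to the load.

The other items form the *bulk* $B_t$ of bin $t$. Its size $s_t$ lies in $[N-2\varepsilon^{-5},N]\subset[N/2,N]$, and its weight $u_t$ is an integer. Until Step 6, we allow bulk items to be shared fractionally among bins.

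*Step 3: equalizing the bulks.* Among all redistributions that preserve every $s_t$ and keep every $u_t$ integral, choose one that minimizes $\sum_tu_t^2/s_t$. There are finitely many possible weight vectors, so the minimum exists. Put $\rho_t=u_t/s_t\in[1/(2a),2/a]$.

Suppose that $\rho_t-\rho_{t'}>2/N$. Exchange proportional parts of $B_t$ and $B_{t'}$, each of size $1/(\rho_t-\rho_{t'})<N/2$. This transfers exactly one unit of weight from $t$ to $t'$. It changes the objective by $-2(\rho_t-\rho_{t'})+1/s_t+1/s_{t'}<0$, a contradiction. With $U=\varepsilon^{-10}$, we therefore have

$$\Bigl|\frac1{\rho_t}-\frac1{\rho_{t'}}\Bigr|\le\frac{8a^2}N,\qquad|u_t-u_{t'}|\le2+4\varepsilon^{-6}\le U,\qquad\frac N4\le u_t\le\frac{2N}a.\tag{B.4}$$

*Step 4: few signatures.* Put $u_*=\min_tu_t-U>0$ and $v_t=u_t-u_*\in[U,2U]$. Split $B_t$ into its *core* $(u_*/u_t)B_t$ and the part $(v_t/u_t)B_t$. Replace the latter by $v_tZ$, where

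$$Z=\frac{\sum_t(v_t/u_t)B_t}{\sum_tv_t}.$$

This preserves the total content of the bins. The mixture $Z$ has weight 1, and its size is an average of the $1/\rho_t$. By (B.4), each load changes by at most $16U/N\le\varepsilon$.

The cell $I_1$ contains at least $NT/(2ma)$ items. Their mass in $Z$ is therefore at least

$$\frac{Ua}{2N}\cdot\frac{NT}{2ma}\cdot\frac1{2UT}=\frac1{8m}.$$

So every bulk now contains a mass of at least $U/(8m)\ge\varepsilon^{-6}$ from $I_1$.

All cores have weight $u_*$, and by (B.4) their sizes $u_*/\rho_t$ differ by at most 16. Divide the bins into $O(1/\varepsilon)$ *pools*, within which core sizes differ by at most $\varepsilon$. Replace each core by the average core of its pool. This changes each load by at most $\varepsilon$.

The *signature* of a bin consists of its $m$ remainder counts, the integer $v_t$, and the indicator vector of its pool. It has $O(m+1/\varepsilon)$ entries, each at most $2U$. The content of a bin is now a fixed linear function of its signature.

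Apply Lemma 2 to the signatures. The total content is preserved, each new bin is a copy of an old one, and only $O((m+1/\varepsilon)\lambda)$ signatures remain. Number the bins so that equal signatures are consecutive.

*Step 5: integral counts.* Let $q_iy_{ti}$ be the mass of $I_i$ in bulk $t$. Each sum $\sum_ty_{ti}$ is an integer, and so is each weight $\sum_ib_iy_{ti}$.

For $i\ge2$, let $t_i=\sum_t(y_{ti}-\lfloor y_{ti}\rfloor)$. Set $z_{ti}=\lfloor y_{ti}\rfloor+1$ for $t\le t_i$ and $z_{ti}=\lfloor y_{ti}\rfloor$ for $t>t_i$. Then put

$$z_{t1}=y_{t1}-\sum_{i\ge2}b_i(z_{ti}-y_{ti}).$$

This number is an integer because the weight is. It is nonnegative because $y_{t1}\ge\varepsilon^{-6}\ge\sum_ib_i$. Moreover $\sum_tz_{ti}=\sum_ty_{ti}$ for every $i$.

Within each cell, move mass from bulks in surplus to bulks in deficit until bulk $t$ has mass $q_iz_{ti}$. Each bin gives or receives a total mass of at most $2\varepsilon^{-6}$. By (B.3), its load changes by at most

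$$\Bigl|\sum_{i\ge2}(q_ia_i-b_ia)(z_{ti}-y_{ti})\Bigr|+2\varepsilon^{-6}\varepsilon^{22}\le2\varepsilon.$$

All loads are now at most $N+5\varepsilon$. The changes of signature and the points $t_i$ cut the bins into $O((m+1/\varepsilon)\lambda)$ groups. In each group, the remainder and the numbers $z_{ti}$ are constant.

*Step 6: slots.* In a group of $w$ bins, cut the bulk mass of each cell into complete blocks of mass $w$. Give every bin of the group one slot for each leader, together with slots for its remainder. By Lemma 1, the load of this pattern exceeds the average load of the group by at most $m\varepsilon^{22}\le\varepsilon$.

Spreading each block evenly over its $w$ slots gives a fractional perfect matching between the bulk items and slots large enough for them. A bipartite graph with a fractional perfect matching has a perfect matching. We obtain a layout with loads at most $N+6\varepsilon$ and waste at most $2\varepsilon T$, as Step 1 requires. ∎

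### Appendix B.5. Splitting the bins

Let $T_0=4\kappa H$. If $T\le2T_0$, the given packing already has $O(H)$ patterns. Otherwise, call a set $F$ of bins *admissible* if

$$|F|\ge T_0\qquad\text{and}\qquad\Phi(F)\ge2\kappa\varepsilon(|F|-T_0).$$

Any set of $T_0$ bins is admissible. Let $F$ be an admissible set of maximum cardinality.

If $|F|\le2T_0$, keep its bins as they are. If $|F|>2T_0$, then $\Phi(F)\ge\kappa\varepsilon|F|$ and Lemma 4 applies. In both cases $F$ uses $O(H)$ patterns, with loads at most $N+5\varepsilon$.

Suppose that some bins lie outside $F$, and put $h=\varepsilon|F|/H\ge4\kappa\varepsilon$. For every bin $t\notin F$, maximality gives

$$\Phi_h(F\cup\{t\})\le\Phi(F\cup\{t\})<2\kappa\varepsilon(|F|+1-T_0)\le\Phi_h(F)+2\kappa\varepsilon.\tag{B.5}$$

Call a cell *heavy* if $|I|n_F(I)\ge h/2$, and *light* otherwise. By (B.5), $\Phi_h(F)<2\kappa\varepsilon|F|=2\kappa Hh$. So at most $4\kappa H$ cells are heavy.

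Adding $t$ to $F$ increases the term of a light cell by at least $\min(h/2,|I|n_{\{t\}}(I))$. The total increase is less than $2\kappa\varepsilon\le h/2$. Hence

$$\sum_{I\text{ light}}|I|\,n_{\{t\}}(I)<2\kappa\varepsilon\qquad\text{for every }t\notin F.\tag{B.6}$$

If an item outside $F$ lies in a light cell, round it up to the right endpoint of the longest such cell. By (B.6), each load increases by less than $2\kappa\varepsilon$. The cell used is either of level $j_0$ or a half of a heavy cell, so at most $H+8\kappa H$ rounded sizes occur. Every other item lies in a heavy cell of level $L$.

All sizes outside $F$ now lie in at most $13\kappa H$ cells of level $L$. This number is at most $\varepsilon^{-2}$ when $\lambda_0$ is large enough. Lemma 5, applied with $N+2\kappa\varepsilon$, lays out these items with $O(H\lambda)$ patterns.

Altogether, for an absolute constant $C_2\ge1$ and every $\lambda\ge\lambda_0$, we have a layout with at most $C_2\lambda^22^\lambda$ patterns and loads at most $N+C_22^{-\lambda}$.

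Given $g$, choose the largest $\lambda\ge\lambda_0$ with $C_2\lambda^22^\lambda\le g$. Then $2^{-\lambda}<2C_2(\lambda+1)^2/g=O(\log^2(2g)/g)$. If there is no such $\lambda$, then $g$ is bounded by an absolute constant. In that case Lemma 1 with $w=T$ gives a single pattern of load at most $N+1$, which suffices for $C$ large enough.

Finally, lower every slot to the largest item size not exceeding it, and delete it if there is none. This does not increase the number of patterns. ∎

## Appendix C. Proof of Theorem 3

*Inequality (5).* Let $g=r+1$. We may assume $T>g$, since otherwise $N(r)=N_R$. Cut the horizon into $g$ phases of length at most $2T/g$, and take the trips of a plan with $N_R$ bots.

If the current phase has length $w$, add to it a poly-robot of the smallest size that still has unplaced trips. Give it $w$ trips of that size, or all that remain. Move to the next phase once the current one has more than $N_R+P(P+1)/g$ bots.

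For each size, at most one added poly-robot is ever idle. The idle bot-periods therefore total less than $(2T/g)\sum_pp=TP(P+1)/g$. The phases cannot all exceed the threshold, so every trip is placed. No phase exceeds the threshold by more than $P$.

*Inequality (6).* Take $K=T=P$, $d_k=1$, and $c_{pk}=1$ if $p=k$ and $0$ otherwise. Then $N_R=P$. Each size must occur in some phase, so $(r+1)N(r)\ge P(P+1)/2$.

*Reaching $N_R$.* We use a form of the balancing lemma of Mnich and Wiese (2015). A stronger version, due to Govzmann et al., is presented by Jansen et al. (2024).

**Lemma 6.** *Items with sizes in $\{1,\dots,P\}$ can be repacked, without increasing the largest load, so that the numbers of items of any given size in two bins differ by at most $2P^3$.*

*Proof.* First make the loads differ by at most $P$, by moving items from a fullest bin to an emptiest one. With these loads fixed, minimize $\sum_{t,p}n_{tp}^2$, where $n_{tp}$ counts the items of size $p$ in bin $t$.

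Suppose that $n_{tp}-n_{t'p}>2P^3$. Some size $q$ satisfies $n_{t'q}-n_{tq}>P$, for otherwise the two loads would differ by more than $2P^3-P^3\ge P$. Exchange $q$ items of size $p$ in bin $t$ for $p$ items of size $q$ in bin $t'$. This preserves the loads and decreases the sum, a contradiction. ∎

Apply Lemma 6 to the trips of an optimal plan, and then Lemma 2 to the vectors $(n_{tp}-\min_sn_{sp})_p$. This leaves $O(P\log2P)$ distinct compositions. Order the periods so that equal ones are consecutive. ∎

## Appendix D. Proof of Theorem 4

Replacing $c_{pk}$ by $\max_{q\le p}c_{qk}$ does not change $N_R$: with unlimited reconfiguration, each trip can be made by a poly-robot of the size that attains the maximum. We may therefore assume monotone capacities. We achieve error $3\varepsilon P$, which suffices after rescaling $\varepsilon$. Choose $g=O(\varepsilon^{-1}\log^2(2/\varepsilon))$ with $C\log^2(2g)/g\le\varepsilon$.

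*Step 1: reducing the demands.* Let $p_k$ maximize $c_{pk}/p$, and put $c_k=c_{p_kk}$. We claim that if $d_k>3P^3Tc_k$, lowering $d_k$ by $Tc_k$ lowers $N_R$ by at least $p_k$.

Among any $p_k$ trips, some nonempty subset has total size divisible by $p_k$. If these trips carry type $k$ in the same period, that subset can be replaced by $p_k$-bots without losing capacity; compare Lemma 1 of Bergé et al. (2024). So some optimal plan has, in each period, fewer than $p_k$ trips of type $k$ with a size other than $p_k$. Together they carry at most $Pc_k$ loads per period.

This plan thus has more than $2P^3T$ trips of type $k$ and size $p_k$. By Lemma 6, we can repack the trips so that every period has one of size $p_k$. Exchanging trips of equal size, we can make it a trip of type $k$. Deleting these $T$ trips proves the claim.

For each $k$, we therefore set aside just enough permanent $p_k$-bots to bring the remaining demand to at most $3P^3Tc_k$. Their number is found by one division, and they add no error and no reconfiguration. The remaining instance has $N_R\le3KP^4$.

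*Step 2: choosing the trips.* Divide $\{1,\dots,P\}$ into at most $\lceil1/\varepsilon\rceil$ classes of diameter at most $\varepsilon P$. Enumerate all divisions of the horizon into at most $g$ phases, with lengths $w_j$.

The *profile* of a collection of trips assigned to phases records the number $n_{ji}$ of trips of class $i$ in phase $j$, and the total size $V_j$ in phase $j$. We consider profiles with entries at most $T(3KP^4+P)$. Their number is polynomial because $\varepsilon$ is fixed.

For each type $k$ and each profile, dynamic programming finds the largest number of loads that trips with this profile can carry, by adding one trip at a time. Keep the profiles for which this number is at least $d_k$. A second dynamic program, over the types, finds all sums of one kept profile per type. Among these sums and all divisions, choose one that satisfies $w_j\mid n_{ji}$ for all $j,i$ and minimizes $\max_jV_j/w_j$.

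By Theorem 1, this minimum is at most $N_R+\varepsilon P$. Indeed, in a plan with at most $g$ phases, we may let idle poly-robots make superfluous trips, and then the divisibility conditions hold.

The chosen trips can be packed into the periods with loads at most $N_R+2\varepsilon P$. To see this, give each period of phase $j$ exactly $n_{ji}/w_j$ trips of class $i$, so as to minimize the sum of squared loads. If two periods of a phase differed by more than $\varepsilon P$, swapping two trips of some common class would decrease that sum.

*Step 3: choosing the patterns.* By Theorem 2, the chosen trips have a layout with at most $g$ patterns and loads at most $N_R+3\varepsilon P$. To find one, enumerate the number of periods that use each pattern. The patterns accommodate the trips if and only if, for every $p$, there are at least as many slots of size at least $p$ as trips of size at least $p$.

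Process $p=P,P-1,\dots,1$ by dynamic programming. At each stage, choose the number of slots of size $p$ in each pattern and check this condition. A state consists of the loads of the patterns, each at most $3KP^4+3P$, and the total number of slots so far. There are polynomially many states and transitions. Take a final state that minimizes the largest load. As in Appendix A, it gives a plan with at most $N_R+3\varepsilon P$ bots and at most $g-1$ reconfigurations. ∎

## References

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. Additive approximation schemes for load balancing problems. In *Proceedings of ICALP*, 2021. arXiv:2007.09333.

M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript.

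F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

P. Erdős and H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arithmetica*, 9:149–159, 1964.

W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

K. Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. *SIAM Journal on Discrete Mathematics*, 24(2):457–485, 2010.

K. Jansen, K. Kahler, and E. Zwanger. Exact and approximate high-multiplicity scheduling on identical machines. arXiv:2404.17274, 2024.

K. Jansen, K.-M. Klein, and J. Verschae. Closing the gap for makespan scheduling via sparsification techniques. arXiv:1604.07153, 2016.

K. Jansen, F. Ohnesorge, and B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

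M. Mnich and A. Wiese. Scheduling and fixed-parameter tractability. *Mathematical Programming*, 154:533–562, 2015.

J. E. Olson. An addition theorem modulo $p$. *Journal of Combinatorial Theory*, 5:45–52, 1968.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15:229–251, 2006.

D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.
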